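\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\textbf{Sharp Clustering Time and Critical Context Length\\of ReLU Self-Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pendharkar showed that ReLU self-attention clusters $n$ tokens on $S^{d-1}$ in time $O(n\log d)$, in a model that replaces random tokens by equiangular ones and linearizes the resulting equation. We determine how far this bound can be improved, and how far it extends, for independent uniform tokens under the full nonlinear flow.

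As $n,d\to\infty$ at any relative rate, all but a vanishing fraction of the tokens cluster abruptly at time $(1+o(1))T_*$, where $T_*$ is an explicit integral (Theorem~\ref{thm:time}). It is asymptotic to $\frac n2\log(\sqrt d/n)$ for $n\ll\sqrt d$ and to $\sqrt{\pi d/2}\,\log(n/\sqrt d)$ for $n\gg\sqrt d$. We then show that the time to cluster \emph{every} token has a sharp transition at context length $n=e^{c_*\sqrt d}$, where $c_*\approx0.36$ is determined by the separatrix of a scalar ODE (Theorem~\ref{thm:context}). Suppose that $\log n/\sqrt d\to c$. If $c<c_*$, every token joins the cluster by time $(1+o(1))T_*=O(d)$. If $c>c_*$, a fraction $e^{-(c_*+o(1))\sqrt d}$ is left behind, and complete clustering takes time at least $e^{(c_*-o(1))\sqrt d}$.
\end{abstract}

\section{Introduction}

\subsection*{Background}

In the particle model of Geshkovski, Letrouit, Polyanskiy, and Rigollet \cite{GLPR}, depth plays the role of time and tokens attract one another on the unit sphere. With softmax weights and identity parameter matrices, almost every configuration collapses to a point, whatever the number of tokens \cite{MTG,CRMB,PRY}. ReLU attention \cite{Wor} replaces the softmax by the positive part of the score, divided by the context length. Two tokens at an obtuse angle then exert no force on each other. Random tokens in high dimension are nearly orthogonal, so every pair starts close to the point where its interaction switches off.

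\subsection*{The random-token gap}

Pendharkar \cite[Section~8]{Pen} studied this situation by giving all pairs the same inner product $\gamma$. For a head of unit strength, the flow reduces to
\begin{equation}\label{eq:equi}
 \dot\gamma=\frac2n\,\gamma(1-\gamma)\bigl(1+(n-1)\gamma\bigr).
\end{equation}
Linearizing at $0$ and starting from $\gamma\asymp d^{-1/2}$ gives the clustering time $O(n\log d)$. Open Problem~5 of \cite{Pen} asks for a treatment of the non-smooth boundary and of the nonlinear regime.

For random tokens there is a further difficulty. Half of the inner products are negative, and their average is far smaller than $d^{-1/2}$. No single value of $\gamma$ describes such a configuration, and it is not clear in advance that the tokens cluster at all.

\subsection*{This paper}

We analyze the flow from independent uniform tokens, with $n,d\to\infty$. Write $\kappa=n/\sqrt d$ and $\psi(x)=\E(x+Z)_+$, where $Z$ is a standard Gaussian.

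\medskip\noindent
\textbf{(i) Sharp clustering time (Theorem~\ref{thm:time}).}
The norm of the mean token passes from $o(1)$ to $1-o(1)$ at time $(1+o(1))T_*$, where
\begin{equation}\label{eq:T}
 T_*=\frac n2\int_0^\infty\frac{dr}{P(r)},\qquad
 P(r)=r+\kappa\,\psi\Bigl(\frac{e^r-1-r}{\kappa}\Bigr).
\end{equation}
No relation between $n$ and $d$ is assumed. The order $n\log d$ of \cite{Pen} is attained when $n\le d^{1/2-\varepsilon}$, and it is too large when $n\ge\sqrt d$. In every regime, clustering takes time at least of order $\min(n,\sqrt d)$.

\medskip\noindent
\textbf{(ii) Critical context length (Theorem~\ref{thm:context}).}
Let $-w_*$ be the largest initial value for which the solution of
\begin{equation}\label{eq:W}
 \frac{dW}{da}=\frac{\psi(aW)}{\psi(a^2)},\qquad a\ge0,
\end{equation}
never becomes positive, and put $c_*=w_*^2/2$. Suppose that $\log n/\sqrt d\to c<\infty$. For $c<c_*$, all tokens cluster at the time in (i). For $c>c_*$, the cluster forms before it has collected the most distant tokens, and these stay at an obtuse angle to it until time $e^{(c_*-o(1))\sqrt d}$.

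\subsection*{What is new}

\begin{itemize}[leftmargin=2em]
\item \textbf{Matching bounds for random tokens.} The leading constant is found in every regime, without symmetry or linearization. For $n\gg\sqrt d$, even the nonlinear equation \eqref{eq:equi} started at $d^{-1/2}$ gives the wrong order (Remark~\ref{rem:equi}).
\item \textbf{A transition in the context length.} The time to complete clustering jumps from linear in $d$ to at least exponential in $\sqrt d$. The model has no temperature parameter, and the equiangular reduction shows no trace of this jump.
\end{itemize}

\subsection*{Relation to prior work}

The model and the question come from \cite{Pen}. For softmax attention, \cite[Theorem~6.9]{GLPR} justifies the equiangular approximation when $d$ is sufficiently large in terms of $n$. Our Lemma~\ref{lem:compare} is a quantitative argument of the cone-collapse type used there.

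The closest analysis of random initial data is that of Bruno, Pasqualotto, and Agazzi \cite{BPA}. For a smooth kernel in fixed dimension, they follow the dominant unstable mode from its initial size $n^{-1/2}$ through linear and nonlinear phases. We adopt this picture in Section~\ref{sec:long}. The estimates are different because our kernel is not smooth, the dimension diverges, and we must follow individual extreme tokens. To follow them we use leave-one-out trajectories, as Chen, Chi, Fan, and Ma \cite{CCFM} do for randomly initialized gradient descent.

Long-lived clusters for softmax attention at large inverse temperature are constructed in \cite{GKPR}. Linear attention, with its rigorous theory on the circle, is studied in \cite{Li}. Fragmentation under interactions of limited range is familiar from bounded-confidence models \cite{HK}. We know of no earlier sharp clustering time or context threshold for ReLU attention.

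\subsection*{Organization}

Section~\ref{sec:setup} fixes notation and studies $T_*$ and $c_*$. Section~\ref{sec:compare} gives a comparison with \eqref{eq:equi}. Sections~\ref{sec:short} and~\ref{sec:long} treat $n\le d^{0.55}$ and $n\ge d^{0.55}$. The two theorems are proved in Sections~\ref{sec:time} and~\ref{sec:context}. Sections~\ref{sec:conclusion} and~\ref{sec:open} contain the conclusion and open problems.

\section{Setup and Notation}\label{sec:setup}

\subsection{Tokens and Dynamics}

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $S^{d-1}$, and let $P_x^\perp u=u-\ip uxx$. The \textbf{ReLU flow} is
\begin{equation}\label{eq:flow}
 \dot x_i=\frac1n\sum_{j}\ip{x_i}{x_j}_+\,P^\perp_{x_i}x_j,\qquad x_i(0)=\xi_i .
\end{equation}
This is the scalar head $\lambda I$ of \cite{Pen} with $\lambda=1$. For other $\lambda>0$, divide all times by $\lambda^2$. The vector field is Lipschitz, so the solution is unique and $C^1$, and $|\dot x_i|\le1$. Put
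\[
 g_{ij}=\ip{x_i}{x_j},\quad A_{ij}=(g_{ij})_+\mathbf 1_{i\ne j},\quad q_i=\frac1n\sum_jA_{ij}^2,\quad m=\frac1n\sum_ix_i,\quad \mu=|m|.
\]

\subsection{Normalized Norms}

All sums over tokens are normalized. For an array $X=(x_i)$ of vectors or scalars and a kernel $B=(B_{ij})$, set
\[
 \overline X=\frac1n\sum_ix_i,\quad \|X\|^2=\frac1n\sum_i|x_i|^2,\quad (BX)_i=\frac1n\sum_jB_{ij}x_j,\quad \|B\|^2=\frac1{n^2}\sum_{i,j}B_{ij}^2 .
\]
The $i$th row of $B$ is $B_i$, and $J$ is the kernel with all entries $1$. Operator norms refer to these norms, so $\|B\|_\op\le\|B\|$. We also view $X$ as the map $u\mapsto(\ip{x_i}{u})_i$, with adjoint $X^*f=\frac1n\sum_if_ix_i$ and norm $\|X\|_\op\le\|X\|$. We repeatedly use
\begin{equation}\label{eq:norms}
 |(BX)_i|\le\|B_i\|\,\|X\|_\op,\qquad \|BX\|\le\|B\|_\op\|X\|,\qquad \bigl\|(\ip{x_i}{y_j})_{i,j}\bigr\|\le\|X\|_\op\|Y\| .
\end{equation}
In this notation, \eqref{eq:flow} reads $\dot x_i=V(X)_i$, where
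\begin{equation}\label{eq:V}
 V(X)_i=P^\perp_{x_i}(AX)_i=(AX)_i-q_ix_i,\qquad
 \overline{V(X)}=\frac1{n^2}\sum_{i,j}A_{ij}(1-A_{ij})\,x_j .
\end{equation}

\subsection{The Time $T_*$ and the Constant $c_*$}

The function $\psi$ is positive, increasing and $1$-Lipschitz. It satisfies $\psi(0)=(2\pi)^{-1/2}$ and $\psi(x)=x+\psi(-x)$. In particular $\max(x,\psi(0))\le\psi(x)\le x+1$ for $x\ge0$.

\begin{lemma}[Size of $T_*$]\label{lem:T}
We have $T_*\ge n/(2+2\kappa)$, and
\[
 T_*\sim\frac n2\log\frac{\sqrt d}{n}\quad(\kappa\to0),\qquad
 T_*\sim\sqrt{\frac{\pi d}{2}}\,\log\frac n{\sqrt d}\quad(\kappa\to\infty).
\]
\end{lemma}

\begin{proof}
Let $k=\kappa\psi(0)$. The identity for $\psi$ gives
\begin{equation}\label{eq:Pbounds}
 \max(e^r-1,\ r+k)\le P(r)\le e^r-1+k\le(1+\kappa)e^r .
\end{equation}
Hence $\int_0^\infty dr/P\ge(\log k)/(k-1)\ge1/(1+\kappa)$. For the matching upper bounds, split the integral at $r=1$ if $\kappa\to0$ and at $r=\log\kappa$ if $\kappa\to\infty$. Use $P\ge r+k$ before the split and $P\ge e^r-1$ after it.
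\end{proof}

Let $W(a;w)$ be the solution of \eqref{eq:W} with $W(0;w)=w$. It exists for all $a\ge0$ and increases in both arguments. Define
\[
 w_*=\sup\{w\ge0:\ W(a;-w)>0\text{ for some }a\},\qquad c_*=w_*^2/2 .
\]

\begin{lemma}[Separatrix]\label{lem:W}
We have $0<w_*\le(2\pi)^{1/4}$. If $w<w_*$, then $\liminf_{a\to\infty}W(a;-w)/a>0$. If $w\ge w_*$, then $W(a;-w)\le-(w-w_*)$ for all $a$.
\end{lemma}

\begin{proof}
Becoming positive is an open condition on the initial value, and $W(a;0)=a$. So $w_*>0$. If $w>(2\pi)^{1/4}$, then the total increase of $W(\cdot\,;-w)$ while it is below $-w/2$ is at most
\[
 \sqrt{2\pi}\int_0^\infty\psi(-aw/2)\,da=\frac{\sqrt{2\pi}}{2w}<\frac w2 .
\]
This bounds $w_*$. Once $W>0$, we have $W'\ge aW/(1+a^2)$, so $W/\sqrt{1+a^2}$ is non-decreasing. Finally, $W(\cdot\,;-w_*)\le0$ by openness, and the gap between two solutions is non-decreasing because $\psi$ is increasing.
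\end{proof}

A rough numerical integration gives $w_*\approx0.85$ and $c_*\approx0.36$. These values are not used in the proofs.

\subsection{Standing Assumptions}

Throughout, $d\to\infty$ and $n=n(d)\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $C$ may depend on parameters declared to be fixed, but not on $n$, $d$, the time or the token. Differential inequalities for norms, minima and eigenvalues hold almost everywhere, since these functions are locally Lipschitz. In a \emph{bootstrap}, we assume some bounds up to the first time that one fails, and then prove strictly stronger bounds.

We use two standard facts about a uniform point $\xi$ and a unit vector $u$. The first is the cap bound $\Pr(|\ip\xi u|>x)\le2e^{-dx^2/2}$. The second is the \emph{Gaussian coupling}: if $\xi=\zeta/|\zeta|$ with $\zeta$ standard Gaussian, then $\sqrt d\ip\xi u-\ip\zeta u$ has $L^2$ norm $O(d^{-1/2})$.

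\begin{table}[H]
\centering
\caption{Range of each result.}
\begin{tabular}{ll}
\toprule
\textbf{Result}&\textbf{Regime}\\
\midrule
Lemma~\ref{lem:compare} (comparison)&Any initial configuration\\
Proposition~\ref{prop:short} (short contexts)&$n\le d^{0.55}$\\
Propositions~\ref{prop:translate}, \ref{prop:capture} (long contexts)&$n\ge d^{0.55}$\\
Theorem~\ref{thm:time} (clustering time)&All $n,d\to\infty$\\
Proposition~\ref{prop:token} (individual tokens)&$n\ge d^{0.55}$, $\log n/\sqrt d\to c<\infty$\\
Theorem~\ref{thm:context} (critical context length)&$\log n/\sqrt d\to c<\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with the Equiangular Flow}\label{sec:compare}

\begin{lemma}[Comparison]\label{lem:compare}
\emph{(Requires: no assumption on the initial configuration.)}
Let $S$ be a set of at least two tokens, $\phi=1-|S|/n$, and $\gamma=\min_{i,j\in S}g_{ij}$. While $\gamma\ge0$,
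\begin{equation}\label{eq:compare}
 \dot\gamma\ge\frac2n\gamma(1-\gamma)\bigl(1+(|S|-1)\gamma\bigr)-2\phi\ \ge\ 2(1-\phi)\gamma^2(1-\gamma)-2\phi .
\end{equation}
If $\phi\le1/100$ and $\gamma(t')\ge3/5$, then
\begin{equation}\label{eq:contract}
 1-\gamma(t)\le\tfrac25e^{-(t-t')/3}+6\phi\qquad\text{for all }t\ge t' .
\end{equation}
\end{lemma}

\begin{proof}
Let $i\ne j$ attain the minimum. A token $k\in S$ contributes
\[
 2g_{ik}g_{jk}-\gamma(g_{ik}^2+g_{jk}^2)
\]
to $n\dot g_{ij}$. For $k\in\{i,j\}$ this equals $\gamma(1-\gamma^2)$. The expression is concave in each of $g_{ik},g_{jk}\in[\gamma,1]$, so it is at least its smallest corner value, $2\gamma^2(1-\gamma)$. A token outside $S$ contributes at least $-2$. Summing gives \eqref{eq:compare}. While $\gamma\ge1/2$, it follows that $\dot\gamma\ge(1-\gamma)/3-2\phi$. This gives \eqref{eq:contract}, which keeps $\gamma$ above $1/2$.
\end{proof}

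\section{Short Contexts}\label{sec:short}

For small $n$ we follow every inner product. After rescaling, each one obeys the same scalar equation, driven by two moments of their common distribution.

\begin{proposition}[Short Contexts]\label{prop:short}
\emph{(Requires: $n\le d^{0.55}$.)}
W.h.p.\ there are times $t_-\le t_+$, both $(1+o(1))T_*$, such that $\sup_{t\le t_-}\mu(t)=o(1)$ and $\min_{i,j}g_{ij}(t_+)\ge3/5$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Rescale.}
Let $s=2t/n$ and $u_{ij}=ng_{ij}$ for $i\ne j$. Then
\begin{equation}\label{eq:u}
 \frac{du_{ij}}{ds}=(u_{ij})_++\frac1{2n}\sum_{k\ne i,j}\bigl[(u_{ik})_+u_{kj}+(u_{jk})_+u_{ki}\bigr]-\frac n2(q_i+q_j)u_{ij}.
\end{equation}
The last term is at most $n^{-1}\max_{k\neq l}|u_{kl}|^3$ in absolute value.

\step{Step 2: Solve the limiting equation.}
For $0\le s<2T_*/n$, define $r(s)$ by $dr/ds=P(r)$ and $r(0)=0$. Put $M=e^r-1$, and let $\Phi_s$ be the flow of $du/ds=u_++PM$. We claim that $U=\Phi_s(\kappa Z)$ satisfies
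\begin{equation}\label{eq:moments}
 \E U=M,\qquad \E U_+=P .
\end{equation}
Negative points are translated by $\int PM\,ds=M-r$ until they reach zero, and non-negative points stay non-negative. Hence $\E U_-=\kappa\psi(-(M-r)/\kappa)=P-M$, and
\[
 \frac{d}{ds}\E U=\E U+P-M+PM .
\]
The function $M$ solves the same linear equation with the same initial value. This proves \eqref{eq:moments}.

The map $\Phi_s$ is $e^s$-Lipschitz and equals $\Phi_s(0)+e^su$ for $u\ge0$. So $P\ge\Phi_s(0)/2+\psi(0)\kappa e^s$. Therefore $f_s(z)=\Phi_s(\kappa z)/P$ is $3$-Lipschitz, with $0\le f_s(0)\le2$. By \eqref{eq:moments}, $\E f_s(Z)=M/P$, $\E f_s(Z)_+=1$ and $\E|f_s(Z)|\le2$.

\step{Step 3: Bound the sampling error.}
Put $Z_{ij}=\sqrt d\ip{\xi_i}{\xi_j}$ and $F_{ij}=f_s(Z_{ij})$. W.h.p.\ $|Z_{ij}|\le\log n$ for all $i\ne j$. Let $\chi(r)$ be the maximum over $i\ne j$ of the three quantities
\[
 \Bigl|\frac1n\sum_{k\ne i,j}(F_{ik})_+F_{kj}-\frac MP\Bigr|,\qquad
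 \Bigl(\frac1n\sum_{k\ne i}(F_{ik})_+-1\Bigr)_+,\qquad
 \Bigl(\frac1n\sum_{k\ne i}|F_{ik}|-2\Bigr)_+ .
\]
Given $\xi_i$ and $\xi_j$, the pairs $(Z_{ik},Z_{jk})$ with $k\ne i,j$ are independent and have bounded moments of every order. By the Gaussian coupling, each is within $O(d^{-1/2}+|\ip{\xi_i}{\xi_j}|)$ in $L^2$ of a pair of independent standard Gaussians. Since $n\le d$, the moment inequality for independent sums shows that each of the three quantities has $L^{200}$ norm $O(n^{-1/2})$, uniformly in $r$. Thus $\E\chi(r)\le Cn^{-0.49}$.

Define $R$ by $e^R=(1+\kappa)\log^2n$. Since $\kappa\le n^{1/11}$, both $e^R$ and $P(R)$ are at most $n^{1/11+o(1)}$. By Markov's inequality, w.h.p.\ $\int_0^R\chi\,dr\le n^{-0.48}$.

\step{Step 4: Compare.}
Let $D=\max_{i\ne j}|u_{ij}-PF_{ij}|$, so $D(0)=0$. Subtracting the equation for $PF_{ij}$ from \eqref{eq:u} gives
\[
 \frac{dD}{ds}\le D+(3+2\chi)PD+D^2+\chi P^2+\frac1n\max|u_{kl}|^3 .
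\]
Since $dP/dr\ge1$, we have $dP/ds\ge P$. So while $E=D/P\le1$,
\[
 \frac{dE}{dr}\le(4+2\chi)E+\chi+\frac{CP\log^3n}{n}.
\]
Gr\"onwall's inequality gives $E\le Ce^{4R}n^{-0.48}\le n^{-0.1}$ on $[0,R]$.

\step{Step 5: Conclude.}
Let $t_-$ be the time at which $r=R$, and put $M_R=e^R-1$. Up to $t_-$, all off-diagonal $g_{ij}$ are $O(P(R)\log n/n)=o(1)$, so $\mu=o(1)$. By \eqref{eq:Pbounds} and Lemma~\ref{lem:T}, $0\le T_*-t_-\le n/M_R=o(T_*)$. Since $\Phi_s(u)\ge u+M-r$, at time $t_-$ we have
\[
 u_{ij}\ge M_R-R-\kappa\log n-n^{-0.1}P(R)\ge M_R/2 .
\]
By \eqref{eq:compare} with $\phi=0$, the smallest inner product reaches $3/5$ within a further time $O(n/M_R)$.
\end{proof}

\section{Long Contexts}\label{sec:long}

Now let $n\ge d^{0.55}$. The tokens first move almost rigidly, by a common translation. Once it is much longer than $d^{-1/4}$, most inner products are positive and the cluster forms quickly. We use the parameters
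\[
 \ell=d^{-1/4},\quad K=\log d,\quad \theta=d^{-1/50},\quad \nu=n^{-1/2},\quad \sigma=C_0(\ell^2+\nu),\quad \alpha(\gamma)=\ell^2\psi(\gamma/\ell^2),
\]
where $C_0$ is a large absolute constant. Since $\nu\le\sigma\le Cd^{-1/40}\ell$, we have $K^j\sigma\le\theta\ell$ for every fixed $j$ and large $d$.

\subsection{The Initial Configuration}

Let $\Xi=(\xi_i)$. Define $G^0_{ij}=\ip{\xi_i}{\xi_j}\mathbf 1_{i\ne j}$ and $A^\gamma_{ij}=(\ip{\xi_i}{\xi_j}+\gamma)_+\mathbf 1_{i\ne j}$.

\begin{lemma}[Initial Estimates]\label{lem:init}
W.h.p.\ the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\Xi\|_\op\le\sigma$ and $\mu(0)=(1+o(1))\nu$.
\item $\|V(\Xi)\|\le K\ell^2\nu$ and $|\overline{V(\Xi)}-\alpha(0)m(0)|\le\theta\ell^2\nu$.
\item $\|A^\gamma-\alpha(\gamma)J\|_\op\le\theta\ell^2$ for all $|\gamma|\le K^4\ell^2$.
\item For all $i$ and all such $\gamma$: $\ |\overline{A_i^\gamma}-\alpha(\gamma)|\le\theta\ell^2$, $\ \|G_i^0\|\le\frac32\ell^2$, and $|V(\Xi)_i|\le\nu\log n$.
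\end{enumerate}
\end{lemma}

\begin{proof}
The Gaussian coupling gives $\E A^\gamma_{12}=\alpha(\gamma)+O(1/d)$, uniformly in $\gamma$.

(a) An $n\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has largest singular value at most $\sqrt n+C\sqrt d$ with probability at least $1-2e^{-d}$ \cite[Theorem~4.6.1]{Ver}. Apply this to the rows $\sqrt d\,\xi_i$. Also, $\mu(0)^2$ has mean $1/n$ and variance at most $2/(n^2d)$.

(b) Given $\xi_i$, the vectors $A^0_{ij}P^\perp_{\xi_i}\xi_j$ are independent and centered, with second moment at most $1/d$. So $\E\|V(\Xi)\|^2\le\ell^4\nu^2$, and Markov's inequality gives the first bound. By \eqref{eq:V}, $\overline{V(\Xi)}=\Xi^*f$ with $f_j=\frac1n\sum_iA^0_{ij}(1-A^0_{ij})$. For fixed $j$ the summands are independent. Hence $\E f_j=\alpha(0)+O(\ell^4+\ell^2/n)$ and $\operatorname{Var}f_j\le\ell^4\nu^2$. W.h.p.\ $|\Xi^*(f-\E f)|\le\sigma K\ell^2\nu$, which gives the second bound.

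(c) Both $A^\gamma$ and $\alpha(\gamma)$ are $1$-Lipschitz in $\gamma$, so it suffices to treat a grid of $O(K^4/\theta)$ values. Fix one, and let $B=A^\gamma-\E A^\gamma$. Let $\mathcal B$ be the integral operator on the sphere with the same centered kernel. Its squared Hilbert--Schmidt norm is at most $1/d$. It commutes with rotations and kills constants, so each nonzero eigenvalue has multiplicity at least $d$. Thus $\operatorname{tr}\mathcal B^4\le d^{-3}$. Separating the $4$-cycles with a repeated index, and using $\E B_{12}^4\le C\ell^8$, gives
\[
 \E\|B\|_\op^4\le\E\operatorname{tr}B^4\le\operatorname{tr}\mathcal B^4+C\ell^8/n\le C\ell^8d^{-0.55}.
\]
The probability that $\|B\|_\op>\theta\ell^2/4$ somewhere on the grid is therefore $O(K^4\theta^{-5}d^{-0.55})=o(1)$.

(d) Condition on $\xi_i$. The variables $A_{ij}^\gamma-\E A_{ij}^\gamma$ and $G^0_{ij}$ have sub-Gaussian norm $O(\ell^2)$. By the Hoeffding and Bernstein inequalities, the first two bounds fail at a grid point with probability at most $Ce^{-n\theta^2/C}$, and $n\theta^2\ge n^{0.9}$. By the bounded differences inequality, the third fails with probability at most $e^{-(\log n)^2/C}$. Take a union bound.
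\end{proof}

The rest of this section is deterministic on the event of Lemma~\ref{lem:init}.

\subsection{The Translation Phase}

Write
\[
 x_i=\xi_i+v_i,\qquad v_i=b+\delta_i,\qquad b=m-m(0),\qquad D=\|v\|=(|b|^2+\|\delta\|^2)^{1/2}.
\]
Let $t_1$ be the first time at which $\mu$ equals $\mu_1:=K\ell$.

\begin{proposition}[Translation]\label{prop:translate}
\emph{(Requires: $n\ge d^{0.55}$; builds on Lemma~\ref{lem:init}.)}
We have $t_1=(1+o(1))T_*$. On $[0,t_1]$,
\begin{gather}
 \dot m=\alpha(\mu^2)m+O(\theta^{1/3}\ell^2\mu),\qquad \|A-\alpha(\mu^2)J\|_\op\le\theta^{1/3}\ell^2,\label{eq:mean}\\
 \|\delta\|\le K^C\Bigl(\nu\log\frac{\mu}{\mu(0)}+\theta^{9/10}\mu\Bigr)\le\min(\theta^{-1/10}\mu,\ \theta^{1/2}\ell).\label{eq:delta}
\end{gather}
\end{proposition}

\begin{proof}
We bootstrap the bounds $\mu\ge\nu/2$ and $\|\delta\|\le\min(\theta^{-1/10}\mu,\theta^{1/2}\ell)$ before $t_1$. They imply
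\[
 |b|\le4\mu,\qquad D\le\min(2K\ell,\ 5\theta^{-1/10}\mu),\qquad \bigl||b|^2-\mu^2\bigr|\le C\nu\mu\le\theta\ell^2 .
\]

\step{Step 1: The kernel.}
We have $g_{ij}=\ip{\xi_i}{\xi_j}+\ip{\xi_i}{v_j}+\ip{v_i}{\xi_j}+\ip{v_i}{v_j}$. Since the positive part is $1$-Lipschitz, \eqref{eq:norms} gives
\[
 \|A-A^0\|\le2\sigma D+D^2,\qquad \|A-A^{|b|^2}\|\le2\sigma D+3D\|\delta\| .
\]
By Lemma~\ref{lem:init}(c), $\|A-\alpha(\mu^2)J\|_\op\le C\theta\ell^2+3D\|\delta\|$. This proves the second part of \eqref{eq:mean}.

\step{Step 2: The velocity.}
By \eqref{eq:V},
\begin{equation}\label{eq:Vdiff}
 V(X)_i-V(\Xi)_i=P^\perp_{x_i}\bigl(Av+(A-A^0)\Xi\bigr)_i+(P^\perp_{x_i}-P^\perp_{\xi_i})(A^0\Xi)_i .
\end{equation}
The last term has length at most $2\sigma^2|v_i|$. Next, $\|(A-A^0)\Xi\|\le\sigma(2\sigma+D)D$. Finally, $Jv=b$ and $\|(P^\perp_{x_i}b-b)_i\|\le(\sigma+D)|b|$. With Step~1 and $\alpha(\mu^2)\le2K^2\ell^2$, we obtain
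\begin{equation}\label{eq:key}
 \|V(X)-V(\Xi)-\alpha(\mu^2)b\|\le C\bigl(\theta\ell^2D+D^2\|\delta\|\bigr).
\end{equation}

\step{Step 3: The mean.}
The right side of \eqref{eq:key} is $O(K\theta^{2/5}\ell^2\mu)$. Average over the tokens, and use Lemma~\ref{lem:init}(b) together with $|\alpha(\mu^2)-\alpha(0)|\,\mu(0)\le2\mu^2\nu$. This gives the first part of \eqref{eq:mean}. In particular,
\begin{equation}\label{eq:clock}
 \dot\mu=(1+O(\theta^{1/3}))\,\alpha(\mu^2)\mu>0 .
\end{equation}
Changing variables from $t$ to $\mu$ gives, for $t'\le t$,
\begin{equation}\label{eq:integrals}
\begin{gathered}
 \ell^2(t-t')\le C\log\frac{\mu(t)}{\mu(t')},\qquad \int_0^t\mu^2\le\log K+C,\\
 \int_0^t\ell^2\mu\le C\min(\mu(t),\ell),\qquad \int_0^t\frac{\ell^2}{\mu}\le\frac C\nu .
\end{gathered}
\end{equation}

\step{Step 4: The deformation.}
Subtract the mean in \eqref{eq:key} and use $D^2\le16\mu^2+\theta\ell^2$:
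\[
 \frac d{dt}\|\delta\|\le K\ell^2\nu+C\theta^{9/10}\ell^2\mu+C\mu^2\|\delta\| .
\]
Gr\"onwall's inequality and \eqref{eq:integrals} give the first bound in \eqref{eq:delta}. Since $\nu\log(\mu/\mu(0))\le\min(2\mu,\theta\ell)$, the second bound holds strictly. This closes the bootstrap.

\step{Step 5: The time.}
We have $\mu(0)/\ell\sim\kappa^{-1/2}$ and $\kappa\to\infty$. By \eqref{eq:clock} and Lemma~\ref{lem:T},
\[
 t_1\sim\sqrt d\int_{\mu(0)/\ell}^K\frac{da}{a\,\psi(a^2)}\sim\sqrt{\frac{\pi d}2}\,\log\kappa\sim T_* .\qedhere
\]
\end{proof}

\subsection{The Capture Phase}

Fix the axis $e=b(t_1)/|b(t_1)|$, and write $x_i=z_ie+y_i$ with $y_i\perp e$. Put
\[
 N_{ij}=\ip{y_i}{y_j}\mathbf 1_{i\ne j},\quad h=\|N\|+\frac2n,\quad h_i=\|N_i\|,\quad p=\|z\|^2,\quad p_\pm=\|z_\pm\|^2 .
\]
For fixed $\eta\in(0,1/2]$, define the \textbf{captured set}
\begin{equation}\label{eq:S}
 S=\{i:\ z_i(t_1)\ge\eta\mu_1,\ h_i(t_1)\le K^{1/4}\ell^2\},\qquad \phi=1-|S|/n .
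\end{equation}

\begin{proposition}[Capture]\label{prop:capture}
\emph{(Requires: $n\ge d^{0.55}$; builds on Proposition~\ref{prop:translate}.)}
We have $\phi=o(1)$. There is a time $t_3\in[t_1,t_1+C\sqrt d/K^2]$ at which $z_i\ge0.9$ for all $i\in S$. In particular, $g_{ij}(t_3)\ge3/5$ for $i,j\in S$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The state at $t_1$.}
At this time $z_j-|b|=\ip{\xi_j+\delta_j}{e}$, so
\begin{equation}\label{eq:z1}
 \bigl\|z-|b|\bigr\|\le\sigma+\|\delta\|\le2\theta^{1/2}\ell .
\end{equation}
For $i\ne j$ we have $N_{ij}=g_{ij}-z_iz_j$. The expansion of $g_{ij}$ in the previous proof gives $\|N-G^0\|\le CK\theta^{1/2}\ell^2$. Hence $p\le2\mu_1^2$, $p_-\le\theta\mu_1^2$ and $h\le2\ell^2=2\mu_1^2/K^2$ at $t_1$. Chebyshev's inequality gives $\phi=o(1)$.

\step{Step 2: Upper bounds on growth.}
The flow satisfies $\dot z_i=(Az)_i-q_iz_i$ and, for $i\ne j$,
\[
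 \dot N_{ij}=(AN+NA)_{ij}-(q_i+q_j)N_{ij}+\tfrac1nA_{ij}(|y_i|^2+|y_j|^2).
\]
Since $A$ and $q$ have non-negative entries,
\begin{equation}\label{eq:growth}
\begin{gathered}
 \dot p\le2\|A\|_\op\,p,\qquad \dot p_-\le2\|A\|_\op\,p_-,\qquad \dot h\le2\|A\|_\op\|N\|+\tfrac2n\|A\|,\\
 \dot h_i\le(\|A\|_\op-q_i)h_i+h\|A_i\| .
\end{gathered}
\end{equation}
Write $A=z_+\otimes z_++z_-\otimes z_-+B$. Then $|B_{ij}|\le|N_{ij}|$ for $i\ne j$, and $B_{ii}=-z_i^2$. So while $p_-\le p_+$,
\[
 \|A\|_\op\le\Lambda:=p_++h,\qquad \|A\|\le p+\|N\|\le2\Lambda .
\]
Whenever $z_i>0$, the same decomposition gives
\begin{equation}\label{eq:zi}
 \sqrt{q_i}=\|A_i\|\le z_i\sqrt{p_+}+h_i,\qquad \dot z_i\ge z_i\bigl(p_+-\tfrac1n-q_i\bigr)-h_i\sqrt p .
\end{equation}

\step{Step 3: Captured tokens keep pace.}
Define
\[
 \omega(t)=\mu_1\exp\int_{t_1}^t\Lambda,\qquad \underline z=\min_{i\in S}z_i,\qquad \rho_i=\frac{h_i}{z_i\omega}\quad(i\in S).
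\]
Let $t_2$ be the time at which $\omega$ reaches a small constant $\omega_*$, chosen below. Before $t_2$ we bootstrap $p_-\le p_+$, $\underline z\ge\eta\omega/2$ and $\max_{i\in S}\rho_i\le K^{-3/2}$. All three hold strictly at $t_1$. By \eqref{eq:growth} and $p_+\ge\underline z^2/2$,
\begin{equation}\label{eq:scales}
 \eta^2\omega^2/8\le p_+\le p\le2\omega^2,\qquad p_-\le\theta\omega^2,\qquad h\le2\omega^2/K^2 .
\end{equation}
This improves the first bound, and it shows that $\dot\omega=\Lambda\omega\asymp\omega^3$. Therefore, on the bootstrap interval,
\begin{equation}\label{eq:omegaint}
 t-t_1\le C/\mu_1^2,\qquad \int_{t_1}^t\omega\le C/\mu_1,\qquad \int_{t_1}^t\omega^2\le CK,\qquad \int_{t_1}^t\omega^4\le C\omega_*^2 .
\end{equation}
In the derivative of $\rho_i$, the terms $q_i$ from \eqref{eq:growth} and \eqref{eq:zi} cancel:
\[
 \dot\rho_i\le\rho_i\bigl(-p_++\tfrac1n+h+\rho_i\omega\sqrt p\bigr)+\frac{h\sqrt{p_+}}{\omega}\le-\tfrac12p_+\rho_i+\frac{C\omega^2}{K^2}.
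\]
Thus $\rho_i\le CK^{-7/4}$, which improves the third bound. A token attaining $\underline z$ has $z_i\le\sqrt{2p}\le2\omega$, and so $q_i\le C\omega^4$. By \eqref{eq:zi},
\[
 \frac d{dt}\log\frac{\omega}{\underline z}\le C\bigl(K^{-3/2}\omega^2+\omega^4\bigr).
\]
The integral is at most $C(K^{-1/2}+\omega_*^2)$, with $C$ independent of $\omega_*$. Choose $\omega_*$ to make this less than $\log2$. This improves the second bound. Hence \eqref{eq:scales} and \eqref{eq:omegaint} hold up to $t_2$.

\step{Step 4: The last bounded interval.}
Since $\|A\|\le1$ and $\|A_i\|\le1$ at all times, \eqref{eq:growth} keeps $h$ and $\max_{i\in S}h_i$ of size $o(1)$ for any bounded time after $t_2$. On such an interval, \eqref{eq:zi} gives
\[
 \dot{\underline z}\ge\tfrac12\underline z^3(1-\underline z^2)-o(1).
\]
So $\underline z$ increases from at least $\eta\omega_*/2$ to $0.9$ by a time $t_3\le t_2+C$. At that time $g_{ij}\ge0.81-0.19$ on $S$.
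\end{proof}

\section{Sharp Clustering Time}\label{sec:time}

The mean squared distance of the tokens from $m$ is $1-\mu^2$, so $\mu$ measures how well the bulk has clustered.

\begin{theorem}[Sharp Clustering Time]\label{thm:time}
\emph{(Requires: independent uniform tokens; $n,d\to\infty$ at any relative rate.)}
Let $T_*$ be given by \eqref{eq:T}. For every fixed $\varepsilon\in(0,1)$, w.h.p.
\[
 \mu(t)\le\varepsilon\ \text{ for all }t\le(1-\varepsilon)T_*,\qquad
 \mu(t)\ge1-\varepsilon\ \text{ for all }t\ge(1+\varepsilon)T_* .
\]
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $n\le d^{0.55}$ throughout or that $n\ge d^{0.55}$ throughout. The first claim follows from Proposition~\ref{prop:short} or Proposition~\ref{prop:translate}.

Proposition~\ref{prop:short} or Proposition~\ref{prop:capture} gives a set with $\phi=o(1)$ whose smallest inner product $\gamma$ is at least $3/5$ at a time $(1+o(1))T_*$. We have $\mu^2\ge(1-\phi)^2\gamma-2\phi$, and $T_*\to\infty$ by Lemma~\ref{lem:T}. The second claim now follows from \eqref{eq:contract}.
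\end{proof}

\begin{remark}[What the equiangular model misses]\label{rem:equi}
Started at $d^{-1/2}$, equation \eqref{eq:equi} reaches any fixed level in $(0,1)$ at time $(1+o(1))\frac n2\log(1+1/\kappa)$. This agrees with $T_*$ when $n\ll\sqrt d$. When $n\gg\sqrt d$ it gives $\sqrt d/2$, which is too small by a factor asymptotic to $\sqrt{2\pi}\log\kappa$.
\end{remark}

\begin{remark}[Why $n$ must diverge]
With probability $2^{-(n-1)}$, the first token starts at an obtuse angle to all the others. It then never moves, because the others stay in the convex cone spanned by their initial positions.
\end{remark}

\section{Critical Context Length}\label{sec:context}

Theorem~\ref{thm:time} allows $o(n)$ exceptional tokens. To decide whether there are any, we follow each token through the translation phase.

\subsection{Individual Tokens}

\begin{proposition}[Individual Trajectories]\label{prop:token}
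\emph{(Requires: $n\ge d^{0.55}$ and $\log n/\sqrt d\to c<\infty$; builds on Proposition~\ref{prop:translate}.)}
Put $w_i(t)=\ip{x_i(t)}{e}/\ell$, and fix $\bar w>\sqrt{2c}$. W.h.p., uniformly in $i$,
\[
 |w_i(0)|\le\bar w+o(1),\qquad w_i(t_1)=W(K;w_i(0))+o(1),\qquad h_i(t_1)\le2\ell^2 .
\]
\end{proposition}

\begin{proof}
Here $t_1\le C\sqrt d\log n\le Cd$. The notation $\widetilde O$ hides fixed powers of $K$.

\step{Step 1: Remove one token.}
Let $(x_j^{(i)})_{j\ne i}$ solve \eqref{eq:flow} with token $i$ deleted and the prefactor $1/n$ unchanged. Put
\[
 b^{(i)}=\frac1n\sum_{j\ne i}(x^{(i)}_j-\xi_j),\qquad \delta_j^{(i)}=x_j^{(i)}-\xi_j-b^{(i)},\qquad \Delta_i=\|(x_j-x_j^{(i)})_{j\ne i}\| .
\]
The reduced trajectory is independent of $\xi_i$. For a vector $u$ determined by it, the bound $|\ip{\xi_i}u|\le\bar w\ell|u|$ fails with probability at most $2e^{-\bar w^2\sqrt d/2}$. Apply this to $b^{(i)}(t)-\lambda b^{(i)}(t')$, and to an orthonormal basis of $\R^d$ consisting of singular vectors of $\delta^{(i)}(t)$. Let $t,t'\in[0,d^2]$ and $\lambda\in[0,1]$ range over grids of mesh $1/d$. There are $n\,d^{O(1)}$ events, and $\bar w^2/2>c$, so w.h.p.\ all the bounds hold. They extend off the grids with an additive error $O(1/d)$.

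We bootstrap, on $[0,t_1]$, the bounds
\begin{equation}\label{eq:boot}
 \Delta_i\le\theta\ell^2,\qquad |v_i|\le K^2\ell .
\end{equation}
Since $|b-b^{(i)}|\le\Delta_i+2/n\le2\theta\ell^2$, for $t,t'$ in the bootstrap interval we get
\begin{equation}\label{eq:decouple}
\begin{gathered}
 |\ip{\xi_i}{b(t)-\lambda b(t')}|\le\bar w\ell\,|b(t)-\lambda b(t')|+C\theta\ell^2,\\
 \|(\ip{\xi_i}{\delta_j})_{j\ne i}\|\le\bar w\ell\|\delta\|+C\theta\ell^2\le C\theta^{1/2}\ell^2 .
\end{gathered}
\end{equation}

\step{Step 2: The force on token $i$.}
For $j\ne i$,
\begin{equation}\label{eq:row}
 g_{ij}=\ip{\xi_i}{\xi_j}+\ip{x_i}b+R_{ij},\qquad R_{ij}=\ip{v_i}{\xi_j+\delta_j}+\ip{\xi_i}{\delta_j}.
\end{equation}
Set $R_{ii}=0$. By \eqref{eq:boot} and \eqref{eq:decouple}, $\|R_i\|\le\theta^{1/3}\ell^2$ and
\begin{equation}\label{eq:xb}
 |\ip{x_i}b|\le(\bar w\ell+|v_i|)|b|+C\theta\ell^2\le CK^3\ell^2 .
\end{equation}
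Lemma~\ref{lem:init}(d) now gives $\|A_i\|\le CK^3\ell^2$ and $\overline{A_i}=\alpha(\ip{x_i}b)+O(\theta^{1/3}\ell^2)$. Moreover, $|(AX)_i-\overline{A_i}\,b|\le\|A_i\|(\sigma+\|\delta\|)$ and $q_i=\|A_i\|^2$. Hence
\begin{equation}\label{eq:force}
 \dot v_i=\alpha(\ip{x_i}b)\,b+\widetilde O(\theta^{1/3}\ell^3).
\end{equation}

\step{Step 3: Improve the bound on $\Delta_i$.}
Compare the full and reduced equations on the tokens $j\ne i$, using primes for the reduced system. The radial terms are dissipative, because
\[
 \ip{q_jx_j-q_j'x_j'}{x_j-x_j'}=(q_j+q_j')(1-\ip{x_j}{x_j'})\ge0 .
\]
Token $i$ contributes a force of norm at most $\|A_i\|/n$. For the other terms, write $AX-A'X'=A(X-X')+(A-A')X'$. Both $X$ and $X'$ have operator norm at most $\sigma+D+\Delta_i$, so \eqref{eq:norms} gives
\[
 \dot\Delta_i\le\bigl(\|A\|_\op+2(\sigma+D+\Delta_i)^2\bigr)\Delta_i+\|A_i\|/n .
\]
By \eqref{eq:mean}, \eqref{eq:delta} and \eqref{eq:clock}, the coefficient is at most $(1+o(1))\dot\mu/\mu+C\mu^2$. Thus \eqref{eq:integrals} yields
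\[
 \Delta_i(t)\le\frac{K^C}{n}\int_0^t\ell^2\Bigl(\frac{\mu(t)}{\mu(t')}\Bigr)^{1+o(1)}dt'\le n^{-1/2+o(1)}\ell\le d^{-1/40+o(1)}\ell^2=o(\theta\ell^2).
\]

\step{Step 4: Improve the bound on $v_i$.}
Let $t_0$ be the first time at which $\mu\ge1/d$. If $t_0>0$, then $\nu\le2/d$, and $\|X\|_\op\le\sigma+D\le C\ell^2$ on $[0,t_0]$. There we use \eqref{eq:Vdiff}, with $\|A_i\|\le\|X\|_\op$ and $\|A_i-A_i^0\|\le D+\sigma|v_i|$, to get
\[
 |\dot v_i|\le\nu\log n+C\ell^2D+C|v_i|/d .
\]
Since $t_0\le C\sqrt d\log n\le Cd$, it follows from \eqref{eq:integrals} that, on $[0,t_0]$,
\begin{equation}\label{eq:early}
 |v_i|\le C\bigl(\sqrt d\,\nu\log^2n+\theta^{-1/10}/d\bigr)\le\theta\ell .
\end{equation}
If $t_0=0$, the final bound is trivial. In both cases $t_1-t_0\le CK/\ell^2$. After $t_0$, \eqref{eq:xb} and \eqref{eq:force} give
\[
 |\dot v_i|\le\ell^2\mu+\mu^2(\bar w\ell+|v_i|)+\widetilde O(\theta^{1/3}\ell^3).
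\]
By Gr\"onwall's inequality and \eqref{eq:integrals}, $|v_i|\le CK\ell$. This closes \eqref{eq:boot}.

\step{Step 5: Reduce to the scalar equation.}
By \eqref{eq:mean}, the direction of $m$ changes by $O(K\theta^{1/3})$ on $[t_0,t_1]$. So with $\lambda=\mu(t)/\mu_1$,
\[
 |b(t)-\lambda b(t_1)|=\widetilde O(\theta^{1/3}\ell),\qquad \lambda b(t_1)=(1+O(\theta))\,\mu(t)\,e .
\]
From \eqref{eq:decouple} we obtain $|w_i(0)|\le\bar w+o(1)$, and then $\ip{x_i}b=\mu\ell w_i+\widetilde O(\theta^{1/3}\ell^2)$. With $a=\mu/\ell$, equations \eqref{eq:force} and \eqref{eq:clock} become
\[
 \ell^{-2}\dot w_i=a\,\psi(aw_i)+\widetilde O(\theta^{1/3}),\qquad \ell^{-2}\dot a=a\,\psi(a^2)\,(1+O(\theta^{1/3})).
\]
Let $W_i(t)=W(a(t);w_i(0))$. Gr\"onwall's inequality applied to \eqref{eq:W} gives $|W_i|\le CK$. So $W_i$ satisfies the same approximate equation as $w_i$, and
\[
 \frac d{dt}|w_i-W_i|\le\mu^2|w_i-W_i|+\widetilde O(\theta^{1/3}\ell^2).
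\]
At $t_0$ the difference is $O(\theta)$, by \eqref{eq:early} and $a(t_0)\le\theta$. Hence it is $\widetilde O(\theta^{1/3})$ at $t_1$.

Finally, at $t_1$, \eqref{eq:row} reads $N_{ij}=G^0_{ij}+z_i(|b|-z_j)+R_{ij}$ for $j\ne i$. Lemma~\ref{lem:init}(d), \eqref{eq:z1} and $|z_i|\le CK\ell$ give $h_i(t_1)\le2\ell^2$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}[Critical Context Length]\label{thm:context}
\emph{(Requires: independent uniform tokens; $n,d\to\infty$ with $\log n/\sqrt d\to c\in[0,\infty)$.)}
\begin{enumerate}[label=(\alph*)]
\item \textbf{Below the threshold.} Let $c<c_*$ and fix $\varepsilon>0$. W.h.p.\ $g_{ij}(t)\ge1-\varepsilon$ for all $i,j$ and all $t\ge(1+\varepsilon)T_*$, and all tokens converge to a common point.
\item \textbf{Above the threshold.} Let $c>c_*$ and fix $0<\varepsilon<\min(1,c_*,c-c_*)$. W.h.p.\ there are sets of tokens $S$ and $L$ with
\[
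 n-|S|\le n\,e^{-(c_*-\varepsilon)\sqrt d},\qquad |L|\ge n\,e^{-(c_*+\varepsilon)\sqrt d},
\]
such that
\begin{align*}
 g_{jk}(t)&\ge1-\varepsilon&&\text{for } j,k\in S\text{ and }t\ge(1+\varepsilon)T_*,\\
 g_{ij}(t)&<0&&\text{for } i\in L,\ j\in S\text{ and }(1+\varepsilon)T_*\le t\le e^{(c_*-\varepsilon)\sqrt d}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
If $n\le d^{0.55}$, Proposition~\ref{prop:short} gives the hypothesis of \eqref{eq:contract} with $\phi=0$. Since $|\dot x_i|\le\sqrt{2(1-\gamma)}$ is then integrable in time, (a) follows. From now on, assume $n\ge d^{0.55}$.

\step{Step 1: Tokens above the separatrix are captured.}
Fix $0<w'<w_*$. By Lemma~\ref{lem:W}, we can choose $\eta$ so that $W(K;-w')\ge2\eta K$ for large $d$. By Proposition~\ref{prop:token}, the set $S$ of \eqref{eq:S} contains every token with $w_i(0)\ge-w'$.

If $c<c_*$, take $\sqrt{2c}<\bar w<w'<w_*$. Then $S$ contains all tokens, and (a) follows from Proposition~\ref{prop:capture} and \eqref{eq:contract} as above. The remaining steps prove (b).

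\step{Step 2: Count the tokens below the separatrix.}
Choose $w'<w_*<w''<\sqrt{2c}$ with $w'^2/2>c_*-\varepsilon$ and $w''^2/2<c_*+\varepsilon$. Put $L=\{i:w_i(0)\le-w''\}$.

A coordinate of a uniform point has density proportional to $(1-x^2)^{(d-3)/2}$. So for $w\in\{w',w''\}$, the caps $\{\xi:\ip\xi u\le-w\ell\pm1/d\}$ have measure $e^{-(w^2/2+o(1))\sqrt d}$. The expected number of tokens in each is at least $e^{\sqrt d/C}$. Apply Chernoff's inequality for $u$ in a $1/d$-net of the sphere, of size at most $(3d)^d$. W.h.p.\ all these counts are within a factor $2$ of their means. Taking the net point nearest to $e$ gives
\begin{equation}\label{eq:counts}
 \phi\le e^{-(w'^2/2-o(1))\sqrt d},\qquad |L|\ge n\,e^{-(w''^2/2+o(1))\sqrt d}.
\end{equation}
This proves the size bounds. The claim about $j,k\in S$ follows from \eqref{eq:contract}. Put $\tau=(w''-w_*)/5$. By Lemma~\ref{lem:W} and Proposition~\ref{prop:token},
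\begin{equation}\label{eq:behind}
 \ip{x_i(t_1)}e\le-4\tau\ell\qquad(i\in L).
\end{equation}
We must show that this small margin survives the formation of the cluster. Let $t_2,t_3$ and $\omega$ be as in the proof of Proposition~\ref{prop:capture}, and put $t_4=t_3+6\log d$. Then $t_4-t_1\le C/(K\ell)^2$.

\step{Step 3: The second singular value stays small.}
Let $s_1\ge s_2$ be the two largest singular values of $X$. We claim that
\begin{equation}\label{eq:s2}
 s_2\le C\ell^2\qquad\text{on }[t_1,t_4].
\end{equation}
The matrix $\Sigma=X^*X$ satisfies $\dot\Sigma=2X^*(A-q)X$, where $q\ge0$ acts by multiplication. By first-order perturbation of eigenvalues, at almost every time
\begin{equation}\label{eq:s2dot}
 \dot s_2\le s_2\ip f{Af}\qquad\text{for some }f\text{ with }\|f\|=1,\ |X^*f|=s_2 .
\end{equation}

Start at the time when $\mu=\ell^2$. Now $\nu$ is smaller than every power of $1/d$. Hence $\sigma\le C\ell^2$, and \eqref{eq:delta} gives $\|\delta\|\le\theta^{1/2}\mu$ from this time until $t_1$. The centered array $U=(x_j-m)_j$ has $\|U\|_\op\le\sigma+\|\delta\|$. Since $X-U$ has rank one, $s_2\le\|U\|_\op$, which is $O(\ell^2)$ at the starting time. Also $X^*f=\overline f\,m+U^*f$, so $|\overline f|\le2\|U\|_\op/\mu$. By \eqref{eq:mean},
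\[
 \ip f{Af}\le C\alpha(\mu^2)\bigl(\ell^4/\mu^2+\theta^{1/3}\bigr).
\]
By \eqref{eq:clock}, this has bounded integral up to $t_1$. So $s_2(t_1)\le C\ell^2$.

After $t_1$, let $G_-$ be the kernel $((g_{ij})_-)$. As operators, $A=XX^*+G_--\frac1nI$, so $\ip f{Af}\le s_2^2+\|G_-\|$. On $[t_1,t_2]$, \eqref{eq:scales} gives
\[
 \|G_-\|\le h+\sqrt{2p_+p_-}\le C\omega^2/K^2 .
\]
On the bounded interval $[t_2,t_3]$ we use $\|G_-\|\le1$. On $[t_3,t_4]$ all inner products within $S$ are positive, so $\|G_-\|\le\sqrt{2\phi}$. By \eqref{eq:omegaint} and \eqref{eq:counts}, $\int_{t_1}^{t_4}\|G_-\|\le C$. Since $\ell^4(t_4-t_1)=o(1)$, a bootstrap in \eqref{eq:s2dot} proves \eqref{eq:s2}.

\step{Step 4: The principal axis barely turns.}
On $[t_1,t_2]$ we have $p\le s_1^2\le p+h$, so $s_1\asymp\omega$. On $[t_2,t_3]$ we have $s_1^2\ge\underline z^2/2\ge1/C$. On $[t_3,t_4]$ we have $s_1\ge\mu\ge0.7$. Throughout, then, $s_1\gg s_2$. Also $\|A-q\|_\op\le Cs_1^2$, because $q_j\le s_1^2$, while $\|A\|_\op\le\Lambda$ before $t_2$ and $\|A\|_\op\le1$ afterwards.

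The top unit eigenvector $\hat e(t)$ of $\Sigma$ can therefore be chosen $C^1$, and differentiating its eigenvalue equation gives
\[
 \Bigl|\frac{d\hat e}{dt}\Bigr|\le\frac{2s_1s_2\|A-q\|_\op}{s_1^2-s_2^2}\le C\ell^2s_1 .
\]
By \eqref{eq:omegaint},
\begin{equation}\label{eq:turn}
 \int_{t_1}^{t_4}\Bigl|\frac{d\hat e}{dt}\Bigr|\,dt\le C\ell^2\bigl(1/\mu_1+\log d\bigr)=O(\ell/K).
\end{equation}
Since $m=X^*\mathbf 1$, we also have
\begin{equation}\label{eq:maxis}
 |m-\ip m{\hat e}\hat e|\le s_2 .
\end{equation}
With the appropriate sign, this gives $|\hat e(t_1)-e|\le C(s_2+\nu)/\mu_1=O(\ell/K)$.

\step{Step 5: The margin survives.}
Write $x_j=\hat z_j\hat e+\hat y_j$ with $\hat y_j\perp\hat e$, and let $i\in L$. By \eqref{eq:behind}, $\hat z_i(t_1)\le-3\tau\ell$. While $\hat z_i<0$, for every $j$,
\[
 A_{ij}\hat z_j\le\frac{\ip{\hat y_i}{\hat y_j}^2}{4|\hat z_i|}.
\]
This is trivial if $\hat z_j\le0$. If $\hat z_j>0$, it follows from $(x-y)_+\le x^2/(4y)$ with $y=|\hat z_i|\hat z_j$. The average of the numerators over $j$ is at most $s_2^2$. Moreover, $q_i\le\ip{x_i}{\Sigma x_i}\le\hat z_i^2+s_2^2$. Thus, whenever $-3\tau\ell\le\hat z_i\le-2\tau\ell$,
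\[
 \frac{d\hat z_i}{dt}\le\frac{s_2^2}{4|\hat z_i|}+q_i|\hat z_i|+\Bigl|\frac{d\hat e}{dt}\Bigr|\le C\ell^3+\Bigl|\frac{d\hat e}{dt}\Bigr| .
\]
By \eqref{eq:turn}, the last expression has integral $o(\ell)$ over $[t_1,t_4]$. So $\hat z_i(t_4)\le-2\tau\ell$.

On $[t_3,t_4]$, \eqref{eq:maxis} gives $|\ip m{\hat e}|\ge0.6$. The sign is positive at $t_3$, since $\hat e=e+o(1)$ and $z_j\ge0.9$ on $S$, and it stays positive by continuity. Using \eqref{eq:maxis} again,
\[
 \ip{x_i(t_4)}{m(t_4)}\le-1.2\,\tau\ell+C\ell^2\le-\tau\ell .
\]

\step{Step 6: The interaction stays switched off.}
Let $\gamma=\min_{j,k\in S}g_{jk}$. For $t\ge t_4$, \eqref{eq:contract} gives $1-\gamma\le d^{-2}e^{-(t-t_4)/3}+6\phi$. Hence, for $j\in S$, and using \eqref{eq:V},
\[
 |x_j-m|\le\sqrt{2(1-\gamma)}+2\phi\le2/d,\qquad |\dot m|\le1-\gamma+2\phi .
\]
As long as $\ip{x_i}m<-2/d$, we have $g_{ij}<0$ for every $j\in S$, and so $|\dot x_i|\le\phi$. During this time,
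\[
 \ip{x_i(t)}{m(t)}\le-\tau\ell+3d^{-2}+9\phi\,(t-t_4).
\]
The condition therefore persists until time $t_4+\tau\ell/(10\phi)$. By \eqref{eq:counts}, this exceeds $e^{(c_*-\varepsilon)\sqrt d}$. Since $t_4=(1+o(1))T_*$, the proof is complete.
\end{proof}

\begin{remark}[Origin of the scale $e^{\sqrt d}$]
A common translation of length $\mu$ raises typical inner products by $\mu^2$. This competes with their initial spread $d^{-1/2}$ when $\mu\asymp d^{-1/4}$. Past that point, a token that is still behind the equator rapidly loses contact with the bulk. So the bulk can collect only those tokens that start within $O(d^{-1/4})$ of its own hemisphere, and the excluded cap has measure $e^{-\Theta(\sqrt d)}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For random tokens, the bound $O(n\log d)$ of \cite{Pen} has the correct order when $n\le d^{1/2-\varepsilon}$. In general the clustering time is $(1+o(1))T_*$, with a change of behavior at $n\asymp\sqrt d$ (Theorem~\ref{thm:time}). A second change occurs at $\log n\sim c_*\sqrt d$. The bulk still clusters in time $O(d)$ on both sides of this threshold, but above it the last tokens need time at least $e^{(c_*-o(1))\sqrt d}$ (Theorem~\ref{thm:context}).

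\section{Open Problems}\label{sec:open}

\begin{openproblem}[Permanent separation]
Theorem~\ref{thm:context}(b) is a lower bound on the time to complete clustering. We expect that w.h.p.\ complete clustering never occurs, but we have not proved this. One must rule out that some token stays balanced near the equator, in contact with both the cluster and the tokens left behind, for long enough to draw them together.
\end{openproblem}

\begin{openproblem}[The critical window]
Determine the lower-order terms of the threshold for $\log n$. Is the number of tokens left behind asymptotically Poisson inside the critical window?
\end{openproblem}

\end{document}
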